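\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\bm 1}
\newcommand{\DBr}{D_{\mathrm{Br}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fL}{\mathfrak L}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\mask}{\mathrm{mask}}
\newcommand{\AR}{\mathrm{AR}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sparse Activation Separates Uniform Diffusion, Masking Diffusion and Autoregression on Distributions with Small Effective Support Size}
\author{Claude}
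\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On distributions with small effective support size, uniform and masking diffusion attain the same minimax rates, yet in practice their likelihood bounds differ and both trail autoregressive models.
We prove that this ordering appears, with no computational assumption, once a model may read only a small part of its parameters in each forward pass.
Let the data distribution be uniform on $s=K^r$ random sequences in $[K]^d$.
Allow the model unlimited data and computation, a dense backbone of $s/\log K$ bits, and $k$ adaptively chosen lookups in a table of $sK^{o(1)}$ bits.
We determine the optimal loss of uniform diffusion as $K\to\infty$, including the constant.
It is $(1+o(1))(d+1)\prod_{j\le k}\frac{jr}{jr+1}\,\log K$ when $rk\le d$, and of order $\max\{r,dk^{-1/r}\}\log K$ in general.
It matches the entropy $r\log K$ to first order if and only if $k\ge\binom dr$.
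Masking diffusion reaches the entropy with one lookup, but we show that it then needs storage of order $d^{r+1}$ tokens per sequence.
An autoregressive model needs one lookup and $O(d)$ tokens per sequence.
At one common budget the three optimal losses are of order $d$, $d^{1-1/r}$ and $1$, in units of $\log K$ and for fixed $r$.
\end{abstract}

\section{Introduction}

A discrete diffusion model learns to undo a random corruption of tokens \citep{austin,campbell}.
Masking diffusion hides tokens, while uniform diffusion replaces them by random ones.
In language modeling at equal size, autoregressive models typically have the best perplexity, masking diffusion comes second, and uniform diffusion comes third \citep{lou,sahoo24,sahoo25}.

Recent statistical theory does not reproduce this ordering.
\citet{yoon} measure the complexity of a distribution $P_0$ by its effective support size $\mathfrak s_n(P_0)=\sum_x\min\{nP_0(x),1\}$.
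They prove that uniform diffusion is minimax optimal in total variation, and nearly so in KL divergence, over classes defined by this quantity.
\citet{blunda} prove that the two corruptions attain the same minimax KL rate on sparse distributions.
They leave open whether the gap seen in practice comes from approximating the score or from optimizing it.

The network constructed by \citet{yoon} suggests where to look.
It contains a subnetwork for each distinct training sequence, and it runs all of them whenever the score is evaluated.
Mixtures of experts and memory layers work differently: they keep most parameters in a table and read a few entries per input \citep{shazeer,lample}.
Such a model must compute, from its input, the address of what it needs to know.
An autoregressive model can use the first few tokens as the address.
A masking model can use whichever tokens are visible, provided it has an index for them.
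A uniform diffusion model does not know which tokens are intact.
This raises the following question.
\begin{quote}
\emph{When the support is small, how much of its memory must each kind of model read in order to reach the optimal loss?}
\end{quote}

\paragraph{Summary of contributions.}
We answer it for distributions supported on $s=K^r$ random sequences, in the limit of large vocabulary.
The lower bounds place no restriction on the architecture, the routing rule or the training method beyond the budget in Definition~\ref{def:scheme}.
\begin{itemize}[leftmargin=10pt]
\item \textbf{An exact law for uniform diffusion.}
With $k$ adaptive lookups, the optimal loss is $(\Phi(d,r,k)+o(1))\log K$ for an explicit combinatorial constant $\Phi\asymp\max\{r,dk^{-1/r}\}$ (Theorem~\ref{thm:exact} and Proposition~\ref{prop:phi}).
Hashing $k$ groups of $r$ tokens is optimal, and adaptive routing does not improve on it.
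The order of the loss persists when $d$ and $k$ grow with $K$ (Theorem~\ref{thm:grow}).

\item \textbf{A strict ordering of the three families.}
We determine the order of the loss of masking diffusion with one lookup at every storage level, and give a lower bound for several lookups (Theorem~\ref{thm:mask}).
For $r\ge2$ and $d$ large compared with $r$, one lookup and $3d^2$ stored tokens per sequence give the following optimal values.
\begin{center}
\begin{tabular}{lccc}
 & autoregressive & masking & uniform\\ \hline
loss$/\log K$ & $r$ & $\asymp d^{1-1/r}$ & $\frac{r}{r+1}(d+1)$
\end{tabular}
\end{center}
A model that ignores the data has the value $d$.

\item \textbf{Finite samples.}
With $n\asymp s$ observations, the excess loss splits into a missing-mass term, which is the same for all three families, and a lookup term, which does not vanish with more data (Corollary~\ref{cor:n}).
\end{itemize}

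\section{Background and Problem Setting}

\paragraph{Notations.}
Write $[K]=\{1,\dots,K\}$.
For $x\in[K]^d$ and $U\subseteq[d]$, let $x^U=(x^i)_{i\in U}$.
A $\rho$-random subset contains each element independently with probability $\rho$.
Entropy and mutual information are denoted by $H$ and $I$, logarithms are natural, and $\DBr(u,v)=u\log(u/v)-u+v\ge0$.
Constants in $\lesssim$ and $\asymp$ are universal.
All limits are taken as $K\to\infty$.

\subsection{Statistical Setup and Effective Support Size}

Fix integers $d>r\ge1$ and put $s=K^r$.
Draw $x_1,\dots,x_s$ independently and uniformly from $[K]^d$, and let
\[
P_0=\frac1s\sum_{\ell=1}^s\delta_{x_\ell}.
\]
Thus $\mathfrak s_n(P_0)\le s$ for every $n$, and a lower bound on average over this $P_0$ is a lower bound in the worst case over distributions of effective support size at most $s$.
About $r$ tokens are needed to single out a sequence.
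Jensen's inequality applied to the multiplicity of $x_1$ gives
\begin{equation}\label{eq:entropy}
r\log K-1/K\le\E H(P_0)\le r\log K .
\end{equation}

\subsection{Three Training Objectives}

Let $X\sim P_0$, and let $U$ be an independent $\rho$-random subset of $[d]$.

\paragraph{Uniform diffusion.}
At time $t$, put $\rho=e^{-t}$.
The noisy sequence $Y$ agrees with $X$ on $U$ and has independent uniform tokens elsewhere.
Given $(t,Y)$, the model outputs scores $v_{i,a}>0$ for $i\in[d]$ and $a\ne Y^i$.
With
\[
u_{i,a}=\frac{\rho\1\{a=X^i\}+(1-\rho)/K}{\rho\1\{Y^i=X^i\}+(1-\rho)/K},
\]
the denoising score-entropy loss \citep{lou} is
\[
\cL^{\unif}=\int_0^\infty\E\,\frac1K\sum_{i}\sum_{a\ne Y^i}\DBr(u_{i,a},v_{i,a})\,dt .
\]

\paragraph{Masking diffusion.}
Given $(\rho,U,X^U)$, the model outputs a distribution $f_i$ on $[K]$ for each $i\notin U$.
Its loss \citep{sahoo24} is
\[
\cL^{\mask}=\int_0^1\frac1{1-\rho}\,\E\sum_{i\notin U}\log\frac1{f_i(X^i)}\,d\rho .
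\]

\paragraph{Autoregression.}
Given $(X^1,\dots,X^{i-1})$, the model outputs a distribution $f_i$, and $\cL^{\AR}=\E\sum_i\log(1/f_i(X^i))$.

\medskip
These are the usual bounds on negative log-likelihood from which perplexities are computed.
Without restrictions on the model, each has minimum $H(P_0)$.
Moreover, $\cL^{\unif}-H(P_0)$ is the integrated score-entropy error, which is the quantity that sampler guarantees take as input (Lemma~\ref{lem:identity}).

\subsection{Sparsely Activated Models}

We use the cell-probe model of \citet{yao}, with an additional dense part.

\begin{definition}\label{def:scheme}
A \emph{$(k,m)$-scheme}, with $k,m\ge1$, consists of an encoder and a decoder.
The encoder maps $(x_1,\dots,x_s)$ to
\begin{itemize}[nosep]
\item a \emph{backbone} of at most $s/\log K$ bits, and
\item a \emph{table} of at most $m\,s\log_2K$ bits, divided into equal \emph{cells} of at most $K^{1/3}$ bits.
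\end{itemize}
The decoder does not depend on the data.
On each input it reads the whole backbone and $k$ cells, and then produces the whole output array.
Each address may depend on the input and on everything read so far.
Both maps are arbitrary, apart from measurability in time.
\end{definition}

The number $m$ is the storage per sequence, counted in tokens, so a plain copy of the data has $m=d$.
A network with finite-precision weights is such a scheme if its dense part fits in the backbone, its experts fit in cells, and it activates $k$ experts per forward pass over all layers and positions.
For $\bullet\in\{\unif,\mask,\AR\}$, define
\[
\fL^\bullet(k,m)=\inf_{(k,m)\text{-schemes}}\E\,\cL^\bullet ,
\]
where the expectation is over $x_1,\dots,x_s$.

\section{Approximation Guarantees}

\subsection{Guarantee for Uniform Diffusion}

For a nonempty family $\cH$ of $r$-element subsets of $[d]$, let
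\[
\varphi_\cH(\rho)=\sum_{i=1}^d\Prob\bigl(U\text{ contains no member of }\cH\mid i\notin U\bigr),
\qquad
\Phi(d,r,k)=\int_0^1\min_{|\cH|\le k}\varphi_\cH(\rho)\,d\rho .
\]
Proofs for this subsection appear in Appendices~\ref{app:prelim} and~\ref{app:unif}.

\begin{theorem}[Exact loss of uniform diffusion]\label{thm:exact}
Fix $d>r\ge1$ and $k\ge1$.
If $3d\binom dr\le m\le K^{1/(20kd)}$, then
\[
\lim_{K\to\infty}\frac{\fL^{\unif}(k,m)}{\log K}=\Phi(d,r,k).
\]
When $rk\le d$, the lower restriction on $m$ may be replaced by $m\ge3dk$.
\end{theorem}

\begin{proposition}[The constant $\Phi$]\label{prop:phi}
We have $\Phi(d,r,k)=r$ if and only if $k\ge\binom dr$.
For every $k$,
\[
\max\{r,\tfrac12dk^{-1/r}\}\le\Phi(d,r,k)\le\max\{r,e(d+1)k^{-1/r}\}.
\]
If $rk\le d$, then
\[
\Phi(d,r,k)=(d+1)\prod_{j=1}^k\frac{jr}{jr+1}.
\]
\end{proposition}

The order of the loss does not depend on $d$ being small compared with $\log K$.

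\begin{theorem}[Growing length and number of lookups]\label{thm:grow}
Fix $r$, and let $d>r$, $k\ge1$ and $m\ge3dk$ vary with $K$ so that $k\,\log d\,\log(m\log K)=o(\log K)$.
Then, for all large $K$,
\[
\fL^{\unif}(k,m)\asymp\max\{r,dk^{-1/r}\}\log K .
\]
\end{theorem}

\paragraph{Interpretation of the lookup budget.}
The optimal scheme chooses $k$ groups of $r$ positions and uses the tokens in each group as an address.
It recognizes the clean sequence when some group is intact, and it pays $\log K$ per token otherwise.
Halving the loss therefore takes about $2^r$ times as many lookups.
A network that makes a bounded number of lookups at each position has $k=O(d)$, so its loss is still at least of order $d^{1-1/r}\log K$.
The lower bound treats each noise level separately.
It remains true if the model has a different backbone and table for every $t$.

\paragraph{Comparison with data-structure lower bounds.}
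Hashing on subsets of coordinates is classical \citep{rivest,indyk}, and \citet{baykal} model sparse networks by hashing.
The closest work to our lower bound is that of \citet{ptw08,ptw10} on near-neighbor search and partial match.
We take from them the idea of sampling cells and of separating probes that concentrate on one cell from probes that are spread over many; see also \citet{larsen}.
Their results, and the one- and two-probe bounds of \citet{andoni}, give exponents in trade-offs between space and query time.
In our problem linear space already succeeds with positive probability, and the task is to find that probability for $k$ adaptive probes.
Two steps make this possible.
We sample and reweight cells one round at a time, which loses no constant factor (Lemma~\ref{lem:sample}).
We then use an inequality of \citet{finner} to attach to each probe a set of $r$ positions, all of which must be intact for that probe to help (Lemma~\ref{lem:cyl}).

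\subsection{Guarantees for Masking Diffusion and Autoregression}

Proofs for this subsection appear in Appendix~\ref{app:mask}.

\begin{theorem}[Masking diffusion and autoregression]\label{thm:mask}
Fix $d>r\ge1$, $k\ge1$ and $m\ge3d$, and put $L=\lceil1+\log d\rceil$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\fL^{\AR}(k,m)/\log K\to r$. If $m\ge3d\binom dr$, then also $\fL^{\mask}(k,m)/\log K\to r$.
\item For all large $K$,
\[
\max\Bigl\{r,\ d\Bigl(\frac dm\Bigr)^{1/r}(32kLm)^{-(k-1)/r}\Bigr\}
\lesssim\frac{\fL^{\mask}(k,m)}{\log K}
\lesssim\max\Bigl\{r,\ d\Bigl(\frac dm\Bigr)^{1/r}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

For $k=1$ the two sides of (ii) agree.
Taking $m=3d^2$ gives the table in the introduction.
Masking diffusion pays for its arbitrary conditioning sets in storage, whereas uniform diffusion pays in lookups even when storage is plentiful.
Our autoregressive scheme reads the same cell at every position, so counting lookups per sequence would not change the comparison.

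The next result replaces knowledge of $P_0$ by a sample.

\begin{corollary}[Finite samples]\label{cor:n}
Fix $d,r,k$ and a constant $m\ge3d\binom dr$.
Suppose the encoder sees only $n$ i.i.d.\ samples from $P_0$, where $n/s\to\beta\in(0,\infty)$.
The optimal expected excess loss $\E[\cL^\bullet-H(P_0)]$, divided by $\log K$, tends to
\[
\begin{cases}
(d-r)e^{-\beta}&\text{for autoregression and masking diffusion},\\
(d-r)e^{-\beta}+\bigl(\Phi(d,r,k)-r\bigr)(1-e^{-\beta})&\text{for uniform diffusion}.
\end{cases}
\]
\end{corollary}

\paragraph{Comparison with existing bounds for discrete diffusion.}
The first term in Corollary~\ref{cor:n} is the missing mass $e^{-\beta}$ times $\log(K^d/s)/\log K$.
It is the term behind the KL rates of \citet{yoon} and \citet{blunda}.
The second term is absent from their analyses, because their score functions may read the entire sample.
The results of \citet{dmitriev} and \citet{chenwang} concern the number of calls to an accurate score, while ours concern the cost of one call.
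\citet{kim} give evidence, based on conjectured computational thresholds, that masking creates hard prediction problems.
To our knowledge, the bounds above are the first unconditional separation of the three objectives by approximation error on sparse distributions.

\section{Conclusion}

Small effective support makes the three model families equally easy to estimate, but not equally easy to evaluate.
Under sparse activation, approximation error alone produces the ordering seen in practice, and for uniform diffusion we have found that error to first order.

Three limits of the results should be kept in mind.
First, they concern the training objective and the likelihood bound.
They do not show that every sparse reverse chain generates poor samples, since a chain whose rates are not scores can imitate an autoregressive model.
Second, they are asymptotic in $K$, and the proofs need $k=o(\log K)$, so they do not give numerical bounds for current language models.
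Third, the bounds for masking diffusion do not match when $k\ge2$.
Closing that gap and treating corruptions that mix masking with uniform noise are natural next problems.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Preliminary Results}\label{app:prelim}

\subsection{Loss Identities}

The following identities are known \citep{lou,jeon}; we include the short proof.

\begin{lemma}\label{lem:identity}
For any $P_0$ and any model, $\cL^\bullet\ge H(P_0)$.
If $v^\star_{i,a}=\E[u_{i,a}\mid Y]$ denotes the true score, then
\[
\cL^{\unif}=H(P_0)+\int_0^\infty\E\,\frac1K\sum_{i,a}\DBr(v^\star_{i,a},v_{i,a})\,dt .
\]
The constant score $v\equiv1$ has loss $d\log K$ for every $P_0$.
\end{lemma}

\begin{proof}
Conditioning on $Y$ gives $\E\DBr(u,v)=\E\DBr(u,v^\star)+\E\DBr(v^\star,v)$ for each entry.
The forward equation gives $\frac d{dt}H(Y)=\E\frac1K\sum v^\star\log v^\star$ and $\frac d{dt}H(Y\mid X)=\E\frac1K\sum u\log u$.
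Hence $\E\frac1K\sum\DBr(u,v^\star)=-\frac d{dt}I(X;Y)$, whose integral is $H(P_0)$.

The score $v\equiv1$ is the true score of the uniform distribution, which has entropy $d\log K$.
By symmetry its loss is the same at every clean sequence.

The other two losses are minimized by the true conditional distributions.
Their minima equal $H(P_0)$ by the chain rule.
For masking, apply the chain rule in the order given by independent uniform times $T_1,\dots,T_d\in[0,1]$ and condition on $T_i=\rho$.
\end{proof}

\subsection{Some Facts on Set Families}

Let $\tau(\cH)=\int_0^1\varphi_\cH(\rho)\,d\rho$.
Conditioning on $T_i=\rho$ as above shows that $\tau(\cH)$ is the expected number of coordinates, revealed in random order, needed to complete a member of $\cH$.
If $\cH$ consists of all $r$-subsets of a set of size $h$, then $\tau(\cH)=r(d+1)/(h+1)$.
Take the largest $h\le d$ with $\binom hr\le k$.
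Either $h=d$, or $k<\binom{h+1}r\le(e(h+1)/r)^r$.
So for every $k\ge1$ there is a family with
\begin{equation}\label{eq:family}
|\cH|\le k,\qquad\tau(\cH)\le\max\{r,e(d+1)k^{-1/r}\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
The complete family minimizes $\varphi_\cH(\rho)$ for every $\rho$ and has $\tau=r$.
Any other family has strictly larger $\varphi_\cH(\rho)$ on $(0,1)$, because $U$ may equal a missing $r$-set and $d>r$.
This proves the first claim and $\Phi\ge r$.
A union bound gives $\varphi_\cH(\rho)\ge d(1-k\rho^r)_+$, whose integral is $\frac r{r+1}dk^{-1/r}$.
The upper bound is \eqref{eq:family}.

Now let $rk\le d$.
List $k$ members of $\cH$, repeating some if necessary, and let $g_i$ of them contain $i$.
By Harris's inequality (decreasing events are positively correlated under a product measure),
\[
\varphi_\cH(\rho)\ge\sum_i(1-\rho^r)^{k-g_i}\ge(d-rk)(1-\rho^r)^k+rk(1-\rho^r)^{k-1}.
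\]
The second step uses convexity and $\sum_ig_i=rk\le d$.
A family of $k$ disjoint sets attains equality for every $\rho$.
Finally, $J_k=\int_0^1(1-\rho^r)^kd\rho$ satisfies $(rk+1)J_k=rkJ_{k-1}$, so $\Phi=(d+1)J_k$ has the stated value.
\end{proof}

We use the following case of the inequality of \citet{finner}.
If $f_1,\dots,f_L\ge0$ are functions of independent variables, $L\ge2$, and each variable is an argument of at most $L-1$ of them, then $\E\prod_jf_j\le\prod_j(\E f_j^{L-1})^{1/(L-1)}$.

\begin{lemma}[Intersections of cylinder sets]\label{lem:cyl}
Let $\pi$ be the uniform distribution on $[K]^d$ and let $L\ge2$.
Suppose that $C_j\subseteq[K]^d$ depends only on the coordinates in $U_j$ and that $\pi(C_j)\le a$, for $j\in[L]$.
If $|U_1\cap\dots\cap U_L|<r$, then
\[
\pi(C_1\cap\dots\cap C_L)\le a\,(aK^{r-1})^{1/(L-1)} .
\]
\end{lemma}

\begin{proof}
Let $J=\bigcap_jU_j$ and condition on $z^J$.
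Every other coordinate lies in at most $L-1$ of the sets $U_j$, so
\[
\pi\Bigl(\bigcap_jC_j\Bigm|z^J\Bigr)\le\prod_{j}\pi(C_j\mid z^J)^{1/(L-1)} .
\]
The factor with $j=1$ is at most $(aK^{r-1})^{1/(L-1)}$.
The product of the others is at most $\frac1{L-1}\sum_{j\ge2}\pi(C_j\mid z^J)$, which has mean at most $a$.
\end{proof}

\subsection{Hash Tables}\label{app:tables}

Put $\Lambda=\lceil\log K\rceil$.
For an $r$-set $B$, divide the $s$ points of $[K]^B$ into $\lceil s/\Lambda\rceil$ groups of size at most $\Lambda$.
The \emph{table for $B$} has one cell per group.
That cell holds the sequences $x_\ell$ with $x_\ell^B$ in the group, truncated or padded to a list of length $2\Lambda$.
For large $K$ and $d=K^{o(1)}$, a cell has at most $K^{1/3}$ bits and the table has at most $3ds\log_2K$ bits.

The number of other sequences in the group of a given $x_\ell$ is binomial with mean at most $\Lambda$.
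By Chebyshev's inequality,
\begin{equation}\label{eq:stored}
\Prob(x_\ell\text{ is missing from its cell in the table for }B)\le1/\Lambda .
\end{equation}

\subsection{Sampling the Cells Round by Round}\label{app:sample}

Fix a $(k,m)$-scheme and a noise level.
Write $q(z,\omega)$ for the input obtained from a clean sequence $z$ and an independent noise variable $\omega$, whose law may be arbitrary.
Let $X$ be a uniformly chosen member of the list $x_1,\dots,x_s$.
Let $\widetilde X$ be uniform on $[K]^d$ and independent of everything else, and let $\nu$ be the law of $q(\widetilde X,\omega)$.
Let $a_j(q)$ be the address of the $j$th lookup on input $q$.

Fix rates $p_1,\dots,p_k\in(0,1/2]$, and let $\cY_0$ be the set of all inputs.
For $j=1,\dots,k$, proceed as follows.
\begin{enumerate}[nosep]
\item For each cell $c$, put $A_{j,c}=\{q\in\cY_{j-1}:a_j(q)=c\}$.
Call $c$ \emph{popular} in round $j$ if $\nu(A_{j,c})>K^{1/2-r}$.
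\item Toss a fresh coin with success probability $p_j$ for each cell.
Let $S_j$ consist of the popular cells and the successes.
\item Put $\cY_j=\bigcup_{c\in S_j}A_{j,c}$.
\end{enumerate}
Let $R_j$ consist of the backbone, the coins of rounds $1,\dots,j$, and the contents of $S_1,\dots,S_j$.
By induction, $R_{j-1}$ determines the sets $A_{j,c}$ and the popular cells of round $j$.
Also $R_k$ determines the output of the model on $\cY_k$.

Put $W_0=1$, and $W_j(q)=0$ for $q\notin\cY_j$.
For $q\in\cY_j$, put $W_j(q)=W_{j-1}(q)$ if $a_j(q)$ is popular in round $j$, and $W_j(q)=W_{j-1}(q)/p_j$ otherwise.
For fixed data and fixed $q$, the sequence $W_j(q)$ is a martingale in the coins, and
\begin{equation}\label{eq:weights}
\E\,W_j(q)=1,\qquad W_j(q)\le(p_1\cdots p_j)^{-1}.
\end{equation}

\begin{lemma}[Information per sequence]\label{lem:info}
For $0\le j\le k$,
\[
I(X;R_j)\le\frac1{\log K}+kK^{-1/6}+(p_1+\dots+p_j)\,m\log K .
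\]
This quantity bounds the KL divergence of the law of $(X,R_j)$ from that of $(\widetilde X,R_j)$.
\end{lemma}

\begin{proof}
Each round has at most $K^{r-1/2}$ popular cells, and they hold at most $sK^{-1/6}$ bits.
Given the coins, $R_j$ is therefore determined by a bit string of known length.
The expected length is at most $s/\log K+ksK^{-1/6}+(p_1+\dots+p_j)ms\log_2K$.
The coins are independent of the data, so this bounds $I(x_1,\dots,x_s;R_j)$ in bits.
By convexity of KL divergence and independence of the $x_\ell$,
\[
I(X;R_j)\le\frac1s\sum_\ell I(x_\ell;R_j)\le\frac1sI(x_1,\dots,x_s;R_j).
\]
The last claim holds because $X$ is marginally uniform.
\end{proof}

\begin{lemma}[Reweighted sampling]\label{lem:sample}
Let $\psi(z,\omega)\in[0,1]$ be a function of $z$, $\omega$ and the output of the model on $q=q(z,\omega)$.
Let the functions $\chi_j(z,\omega)\in\{0,1\}$ be determined by $R_{j-1}$, and suppose that
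\begin{equation}\label{eq:light}
\Prob_\omega(q\in A_{j,c},\ \chi_j=1)\le\theta\quad\text{for all $z$, all $j$ and all $c$ unpopular in round $j$.}
\end{equation}
Define $G_j(z)=\E_\omega[W_j(q)\chi_1\cdots\chi_j\,\psi]$.
Then $G_k(z)$ is a function of $(z,R_k)$.
For fixed data and fixed $z$,
\[
G_k(z)=G_0(z)-\Delta+N,\qquad\Delta\ge0,\qquad\E N^2\le\frac{2\theta}{p_1\cdots p_k},
\]
where the expectation is over the coins.
Moreover, $\Delta=0$ if $\chi_j(z,\cdot)\equiv1$ for every $j$.
\end{lemma}

\begin{proof}
The first claim holds because $W_k$ vanishes outside $\cY_k$.
Put
\[
g_c=\E_\omega[W_{j-1}(q)\chi_1\cdots\chi_j\,\psi\,\1\{q\in A_{j,c}\}],\qquad G_j'=\sum_cg_c\le G_{j-1}.
\]
These quantities do not depend on the coins of round $j$.
The sum $G_j$ keeps $g_c$ for popular $c$, and multiplies each other $g_c$ by its own coin divided by $p_j$.
Thus $G_j$ has conditional mean $G_j'$, and $\E G_j'\le G_0\le1$ by induction.

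For unpopular $c$, \eqref{eq:weights} and \eqref{eq:light} give $g_c\le\theta/(p_1\cdots p_{j-1})$.
The conditional variance of $G_j$ is therefore at most $\theta G_j'/(p_1\cdots p_j)$.
Take $\Delta=\sum_j(G_{j-1}-G_j')$ and $N=\sum_j(G_j-G_j')$.
The terms of $N$ are martingale differences, and their variances sum to at most $2\theta/(p_1\cdots p_k)$ because $p_j\le1/2$.
\end{proof}

\section{Proofs for Uniform Diffusion}\label{app:unif}

\subsection{Upper Bound: Proofs of Theorems~\ref{thm:exact} and~\ref{thm:grow}}

Choose a family $\cH_\rho$ of at most $k$ sets for each $\rho$, and store the table for every set that occurs.
On input $(t,Y)$, read the cell addressed by $Y^B$ for each $B\in\cH_\rho$.
Let $C_i$ be the set of $i$th tokens of the sequences found, so that $|C_i|\le2k\Lambda$.
Output
\[
v_{i,a}=1+\frac{K\rho}{2k\Lambda}\1\{a\in C_i\}.
\]
We compare this with $v\equiv1$ using $\DBr(u,v)-\DBr(u,1)=v-1-u\log v$.
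The terms $v-1$ contribute at most $d\int_0^\infty\rho\,dt=d$.
The terms $-u\log v$ are nonpositive.
By Lemma~\ref{lem:identity}, the loss at any clean sequence is at most $d\log K+d$.

To improve this, keep the terms with $i\notin U$, $Y^i\ne X^i$ and $a=X^i$.
For them $u_{i,a}/K\ge\rho/(1-\rho)$.
If $U$ contains some $B\in\cH_\rho$, then $X^i\in C_i$ unless $X$ is missing from the table for $B$.
Using \eqref{eq:stored} and $|dt|=d\rho/\rho$, we obtain
\begin{align}
\E\cL^{\unif}
&\le d\log K+d-\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac1\Lambda\Bigr)\int_0^1\bigl(d-\varphi_{\cH_\rho}(\rho)\bigr)\log\Bigl(1+\frac{K\rho}{2k\Lambda}\Bigr)d\rho\notag\\
&\le\log K\int_0^1\varphi_{\cH_\rho}(\rho)\,d\rho+4d+d\log(2k\Lambda).\label{eq:upper}
\end{align}

For Theorem~\ref{thm:exact}, let $\cH_\rho$ minimize $\varphi_\cH(\rho)$.
This uses at most $\binom dr$ tables.
When $rk\le d$, one disjoint family is optimal for all $\rho$, and $k$ tables suffice.

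For Theorem~\ref{thm:grow}, use the family in \eqref{eq:family} for all $\rho$.
The hypothesis implies $d=K^{o(1)}$ and $k\log\log K=o(\log K)$.
So the last two terms of \eqref{eq:upper} are $o(dk^{-1/r}\log K)$.
\qed

\subsection{Lower Bound: Proofs of Theorems~\ref{thm:exact} and~\ref{thm:grow}}

Fix a scheme and a noise level $\rho\in(0,1)$.
Here $\omega$ consists of $U$ and the replacement tokens, the input is $q=Y$, and $\nu$ is uniform on $[K]^d$.

\paragraph{Step 1: from loss to prediction.}
Put $n_0=\lfloor K/\log K\rfloor$.
Let $T_i$ be the set of $n_0$ tokens $a\ne Y^i$ with the largest scores $v_{i,a}$, with ties broken by a fixed rule.
Define
\[
\psi(z,\omega)=\frac1d\sum_{i\notin U}\1\bigl\{z^i\notin T_i\cup\{Y^i\}\bigr\}.
\]
Consider a coordinate counted by $\psi(X,\omega)$, and write $u=u_{i,X^i}\ge K\rho/(1-\rho)$ and $v=v_{i,X^i}$.
Every $a\in T_i$ has $u_{i,a}=1$ and $v_{i,a}\ge v$.
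Since $\DBr(1,v')\ge v'/2-1$ for all $v'>0$,
\[
\sum_a\DBr(u_{i,a},v_{i,a})\ge u\log\frac uv-u+n_0\Bigl(\frac v2-1\Bigr)\ge u\log\frac{n_0}2-n_0 .
\]
The second inequality follows by minimizing over $v$.
Write $\E\cL^{\unif}=\int_0^1F(\rho)\,d\rho$.
Then $F\ge0$ and
\begin{equation}\label{eq:loss-to-psi}
F(\rho)\ge\frac{d\log(n_0/2)}{1-\rho}\,\E\psi(X,\omega)-\frac d{\rho\log K}.
\end{equation}

\paragraph{Step 2: replacing the stored sequence by a fresh one.}
Run the construction of Appendix~\ref{app:sample} with
\[
p_1=\dots=p_k=p=\frac1{km\log^2K},\qquad\theta=p^{k+1}.
\]
Under the hypotheses of either theorem, Lemma~\ref{lem:info} gives $I(X;R_k)\to0$.

Let $\nu(A\mid y^U)$ denote the fraction of sequences agreeing with $y$ on $U$ that lie in $A$.
Call $U$ \emph{heavy for $(j,y)$} if $y\in A_{j,c}$ for a cell $c$ that is unpopular in round $j$, and $\nu(A_{j,c}\mid y^U)\ge\theta$.
Let $\chi_j=0$ if $U$ is heavy for $(j,Y)$, and $\chi_j=1$ otherwise.
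Given $z$ and $U$, the input $Y$ is uniform among the sequences agreeing with $z$ on $U$.
Hence \eqref{eq:light} holds.

Lemma~\ref{lem:sample} gives $G_k\le G_0+|N|\le1+|N|$ with $\E|N|\le\sqrt{2p}$.
This applies both at $X$ and at $\widetilde X$, since both are independent of the coins.
The statistic $\min\{G_k(z),1\}$ is a function of $(z,R_k)$ with values in $[0,1]$.
By Pinsker's inequality,
\begin{align*}
\E\psi(X,\omega)=\E G_0(X)
&\ge\E\min\{G_k(X),1\}-\sqrt{2p}\\
&\ge\E\min\{G_k(\widetilde X),1\}-\sqrt{2p}-\sqrt{I(X;R_k)/2}\\
&\ge\E G_k(\widetilde X)-o(1).
\end{align*}

From now on the clean sequence is $\widetilde X$.
Then $Y$ is uniform, and $Y$, $U$ and the pair (data, coins) are mutually independent.
Given all of these, $\widetilde X^i$ is uniform for each $i\notin U$.
Since $\chi_j$ depends on $(\widetilde X,\omega)$ only through $(Y,U)$,
\begin{equation}\label{eq:fresh}
\E\psi(X,\omega)\ge\Bigl(1-\frac{n_0+1}K\Bigr)\E\Bigl[W_k(Y)\,\chi_1\cdots\chi_k\Bigl(1-\frac{|U|}d\Bigr)\Bigr]-o(1).
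\end{equation}
The error term does not depend on $\rho$ or on the scheme.

\paragraph{Step 3: heavy sets share $r$ coordinates.}
Fix $j$, an integer $L\ge2$, and sets $U_1,\dots,U_L$ whose intersection has fewer than $r$ elements.
Let $A=A_{j,c}$ with $c$ unpopular.
By Markov's inequality, each cylinder set $\{y:\nu(A\mid y^{U_h})\ge\theta\}$ has measure at most $\nu(A)/\theta$.
Also $\nu(A)K^{r-1}\le K^{-1/2}$.
By Lemma~\ref{lem:cyl}, the intersection of these $L$ cylinder sets has measure at most $\nu(A)\theta^{-2}K^{-1/(2L)}$.
Summing over $c$ and using \eqref{eq:weights} gives
\begin{equation}\label{eq:tuple}
\E\bigl[W_k(Y)\1\{U_1,\dots,U_L\text{ are all heavy for }(j,Y)\}\bigr]\le\varepsilon_L:=p^{-(3k+2)}K^{-1/(2L)} .
\end{equation}

\paragraph{Step 4: the exact constant.}
Let $d$ and $k$ be fixed.
Call $y$ \emph{regular} if, for each $j$, some $r$-set $B_j(y)$ is contained in every set that is heavy for $(j,y)$.
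If $y$ is not regular, then for some $j$ the heavy sets have an intersection of size less than $r$.
For each coordinate outside this intersection, pick a heavy set that omits it.
This gives $d$ heavy sets, allowing repeats, with the same intersection.
By \eqref{eq:tuple},
\[
\E[W_k(Y)\1\{Y\text{ is not regular}\}]\le k2^{d^2}\varepsilon_d .
\]
The right side tends to zero, because $m^{3k+2}\le K^{1/(4d)}$.

If $Y$ is regular and $U$ contains none of $B_1(Y),\dots,B_k(Y)$, then $\chi_1\cdots\chi_k=1$.
These sets and $W_k(Y)$ are independent of $U$.
For any fixed family $\cH$,
\[
\E\bigl[(d-|U|)\1\{U\text{ contains no member of }\cH\}\bigr]=(1-\rho)\varphi_\cH(\rho).
\]
Since $\E W_k(Y)=1$, inequality \eqref{eq:fresh} yields
\[
d\,\E\psi(X,\omega)\ge(1-\rho)\min_{|\cH|\le k}\varphi_\cH(\rho)-o(1).
\]
By \eqref{eq:loss-to-psi}, any sequence of schemes satisfies $\liminf F(\rho)/\log K\ge\min_{|\cH|\le k}\varphi_\cH(\rho)$ for every $\rho$.
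Fatou's lemma completes the proof of Theorem~\ref{thm:exact}.

\paragraph{Step 5: growing $d$ and $k$.}
Take $L=\lceil1+\log d\rceil$, and let $h_j(y)=\Prob_U(U\text{ is heavy for }(j,y))$.
Draw $L$ independent copies of $U$.
They have at least $r$ common elements with probability at most $d^r\rho^{rL}\le(e\rho)^{rL}$.
Let $\eta_j(y)$ be the probability that they are all heavy for $(j,y)$ and have fewer than $r$ common elements.
Then $h_j^L\le(e\rho)^{rL}+\eta_j$, so $h_j\le(e\rho)^r+\eta_j^{1/L}$.
By \eqref{eq:weights}, \eqref{eq:tuple} and Jensen's inequality,
\[
\E[W_k(Y)h_j(Y)]\le(e\rho)^r+\varepsilon_L^{1/L}.
\]

The hypothesis of Theorem~\ref{thm:grow} gives $Lk\log(1/p)=o(\log K)$.
Because $m\ge d$, it also gives $kL^2=o(\log K)$.
Hence $k\varepsilon_L^{1/L}\le kK^{-1/(4L^2)}\to0$.
Using $\chi_1\cdots\chi_k(1-|U|/d)\ge1-|U|/d-\sum_j(1-\chi_j)$ in \eqref{eq:fresh}, we get
\[
\E\psi(X,\omega)\ge1-\rho-k(e\rho)^r-o(1).
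\]
For large $K$ this exceeds $1/3$ whenever $\rho\le\rho_0:=e^{-1}(4k)^{-1/r}$.
Integrating \eqref{eq:loss-to-psi} over $[\rho_0/2,\rho_0]$ gives
\[
\E\cL^{\unif}\ge\frac{d\rho_0}6\log\frac{n_0}2-\frac d{\log K}\gtrsim dk^{-1/r}\log K,
\]
where we used $k\le\log K$.
The bound $\E\cL^{\unif}\gtrsim r\log K$ follows from Lemma~\ref{lem:identity} and \eqref{eq:entropy}.
\qed

\section{Proofs for Masking Diffusion and Autoregression}\label{app:mask}

\subsection{Upper Bound: Proof of Theorem~\ref{thm:mask}}

Store the tables for a family $\cH$.
If $U$ contains a member of $\cH$, read the cell addressed by $X^B$ for the first such member $B$.
Let $f_i$ be the equal mixture of the uniform distribution and the empirical distribution of the $i$th tokens in that cell.
If $U$ contains no member, let $f_i$ be uniform.
The loss on a token is always at most $\log(2K)$, and it is at most $\log(4\Lambda)$ when the cell contains $X$.
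By \eqref{eq:stored},
\[
\E\cL^{\mask}\le\bigl(\tau(\cH)+d/\Lambda\bigr)\log(2K)+d\log(4\Lambda).
\]
The complete family has $\tau=r$.
Applying \eqref{eq:family} with $\lfloor m/(3d)\rfloor$ in place of $k$ gives the upper bound in (ii).

For autoregression, store only the table for $B=[r]$.
Predict the first $r$ tokens uniformly and the others as above.
The same bound holds with $r$ in place of $\tau(\cH)$.
Lemma~\ref{lem:identity} and \eqref{eq:entropy} give the lower bound $r$ in both (i) and (ii).
\qed

\subsection{Lower Bound: Proof of Theorem~\ref{thm:mask}}

Fix a scheme, and put
\[
p=\frac1{32kLm},\qquad p'=\frac d{64m},\qquad\rho_0=\frac1{2e}\Bigl(\frac{p^{k-1}p'}{512}\Bigr)^{1/r}.
\]
Fix $\rho\in(0,\rho_0]$.
Generate $U$ by first drawing a $\frac12$-random set $V\subseteq[d]$ and then a $2\rho$-random subset of $V$.
Until the last paragraph we condition on $V$.
Apply Appendix~\ref{app:sample} with $\omega=U$, $q=(U,z^U)$, and
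\[
p_1=\dots=p_{k-1}=p,\qquad p_k=p',\qquad\theta=(2e\rho)^r .
\]
Constants in $O(\cdot)$ may depend on $d,r,k,m$ and $\rho$.

\paragraph{Step 1: no unpopular cell serves many masks of one sequence.}
Let $\mathcal B$ be the set of $z$ such that $\Prob_U(q\in A_{j,c})>\theta$ for some round $j$ and some cell $c$ unpopular in that round.
This set is determined by $R_{k-1}$.

Suppose $z\in\mathcal B$, with witness $(j,c)$.
Then $L$ independent copies of $U$ all give inputs in $A_{j,c}$ with probability greater than $\theta^L$.
They have at least $r$ common elements with probability at most $d^r(2\rho)^{rL}\le\theta^L$.
So there are $U_1,\dots,U_L\subseteq V$ with fewer than $r$ common elements such that $(U_h,z^{U_h})\in A_{j,c}$ for every $h$.

Each subset of $V$ has probability bounded below independently of $K$.
Hence the cylinder set $\{z:(U_h,z^{U_h})\in A_{j,c}\}$ has uniform measure $O(\nu(A_{j,c}))$.
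Apply Lemma~\ref{lem:cyl} and sum over $j$, $c$ and the tuples.
This gives $\Prob(\widetilde X\in\mathcal B)=O(K^{-1/(2L)})$.

For any two laws $P,Q$ and any event $E$, data processing gives $P(E)\log(1/Q(E))\le D_{\mathrm{KL}}(P\Vert Q)+\log2$.
With Lemma~\ref{lem:info} for $R_{k-1}$, we obtain
\[
\Prob(X\in\mathcal B)\le2L(k-1)pm+o(1)\le\tfrac1{16}+o(1).
\]

\paragraph{Step 2: the sampled cells predict few tokens.}
For $i\notin V$, put $\psi_i(z,U)=\1\{f_i(z^i)\ge K^{-1/2}\}$.
Let $E_i$ be the event that $\psi_i(X,U)=1$ for some $U\subseteq V$ with $(U,X^U)\in\cY_k$.
On $E_i$, the token $X^i$ lies in a set of at most $2^d\sqrt K$ tokens determined by $(X^V,R_k)$.
Hence
\[
H(X^i\mid X^V,R_k)\le\log K-\tfrac12\Prob(E_i)\log K+O(1).
\]
Since $X$ is uniform, summing over $i\notin V$ gives $I(X;R_k)\ge\frac12\log K\sum_{i\notin V}\Prob(E_i)-O(1)$.
By Lemma~\ref{lem:info} and $d\ge2$,
\[
\sum_{i\notin V}\Prob(E_i)\le2\bigl((k-1)p+p'\bigr)m+o(1)\le\frac d{16}+o(1).
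\]

\paragraph{Step 3: the full table predicts few tokens.}
Apply Lemma~\ref{lem:sample} to $\psi_i$ with $\chi_j(z,\cdot)\equiv1$ if $\Prob_U(q\in A_{j,c})\le\theta$ for every cell $c$ unpopular in round $j$, and $\chi_j(z,\cdot)\equiv0$ otherwise.
Condition \eqref{eq:light} holds.
If $X\notin\mathcal B$ and $E_i$ fails, then $\Delta=0$ and $G_k(X)=0$, so $G_0(X)\le|N|$.
The choice of $\rho_0$ gives $\E|N|\le1/16$.
Therefore
\[
\sum_{i\notin V}\E\psi_i(X,U)\le\sum_{i\notin V}\Bigl(\Prob(X\in\mathcal B)+\Prob(E_i)+\frac1{16}\Bigr)\le\frac{d-|V|}8+\frac d{16}+o(1).
\]

Now average over $V$, using $\E(d-|V|)=d/2$.
The expected number of coordinates $i\notin U$ with $f_i(X^i)<K^{-1/2}$ is at least $3d/8-o(1)$.
Each of them costs at least $\frac12\log K$.
By Fatou's lemma,
\[
\liminf_{K\to\infty}\frac{\fL^{\mask}(k,m)}{\log K}\ge\frac3{16}d\rho_0\gtrsim d\Bigl(\frac dm\Bigr)^{1/r}(32kLm)^{-(k-1)/r}. \tag*{\qed}
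\]

\subsection{Finite Samples: Proof of Corollary~\ref{cor:n}}

Generate the sample by drawing $n$ uniform indices in $[s]$, and condition on them.
The number $D_n$ of distinct indices satisfies $D_n/s\to1-e^{-\beta}$ in probability.
For a fixed model, each loss is an average over $\ell\in[s]$ of the loss at $x_\ell$.

An unobserved $x_\ell$ is uniform and independent of the model.
By Lemma~\ref{lem:identity} applied to the uniform distribution, its expected loss is at least $d\log K$.
Our schemes, built from the distinct observations, have loss at most $d\log K+d$ at every sequence.

The $D_n$ observed sequences are independent and uniform, and the model is a function of them.
Replacing $s$ by $D_n\asymp s$ multiplies the bound in Lemma~\ref{lem:info} by a constant, preserves \eqref{eq:stored}, and changes \eqref{eq:entropy} by $O(1)$.
The proofs of Theorem~\ref{thm:exact} and Theorem~\ref{thm:mask}(i) therefore apply to the average loss on these sequences.
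Its optimal value is $(\Phi+o(1))\log K$ for uniform diffusion and $(r+o(1))\log K$ for the other two families.
Weighting the two groups by $e^{-\beta}$ and $1-e^{-\beta}$ and subtracting \eqref{eq:entropy} proves the claim.
\qed

\begin{thebibliography}{99}
\small
\bibitem[Andoni et al.(2017)]{andoni} A.~Andoni, T.~Laarhoven, I.~Razenshteyn and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\bibitem[Austin et al.(2021)]{austin} J.~Austin, D.~Johnson, J.~Ho, D.~Tarlow and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem[Baykal et al.(2022)]{baykal} C.~Baykal, N.~Dikkala, R.~Panigrahy, C.~Rashtchian and X.~Wang. A theoretical view on sparsely activated networks. \emph{NeurIPS}, 2022.
\bibitem[Blunda et al.(2026)]{blunda} L.~Blunda, T.~Farghly, U.~\c{S}im\c{s}ekli and A.~Durmus. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.
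\bibitem[Campbell et al.(2022)]{campbell} A.~Campbell, J.~Benton, V.~De Bortoli, T.~Rainforth, G.~Deligiannidis and A.~Doucet. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.
\bibitem[Chen and Wang(2026)]{chenwang} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem[Dmitriev et al.(2026)]{dmitriev} D.~Dmitriev, Z.~Huang and Y.~Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008, 2026.
\bibitem[Finner(1992)]{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.
\bibitem[Indyk and Motwani(1998)]{indyk} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem[Jeon et al.(2025)]{jeon} M.~Jeon, S.~Shin, D.~Jeon and A.~No. Information-theoretic discrete diffusion. \emph{NeurIPS}, 2025.
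\bibitem[Kim et al.(2025)]{kim} J.~Kim, K.~Shah, V.~Kontonis, S.~Kakade and S.~Chen. Train for the worst, plan for the best: understanding token ordering in masked diffusions. \emph{ICML}, 2025.
\bibitem[Lample et al.(2019)]{lample} G.~Lample, A.~Sablayrolles, M.~Ranzato, L.~Denoyer and H.~J\'egou. Large memory layers with product keys. \emph{NeurIPS}, 2019.
\bibitem[Larsen(2012)]{larsen} K.~G. Larsen. Higher cell probe lower bounds for evaluating polynomials. \emph{FOCS}, 2012.
\bibitem[Lou et al.(2024)]{lou} A.~Lou, C.~Meng and S.~Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.
\bibitem[Panigrahy et al.(2008)]{ptw08} R.~Panigrahy, K.~Talwar and U.~Wieder. A geometric approach to lower bounds for approximate near-neighbor search and partial match. \emph{FOCS}, 2008.
\bibitem[Panigrahy et al.(2010)]{ptw10} R.~Panigrahy, K.~Talwar and U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
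\bibitem[Rivest(1976)]{rivest} R.~L. Rivest. Partial-match retrieval algorithms. \emph{SIAM Journal on Computing}, 5(1):19--50, 1976.
\bibitem[Sahoo et al.(2024)]{sahoo24} S.~S. Sahoo et al. Simple and effective masked diffusion language models. \emph{NeurIPS}, 2024.
\bibitem[Sahoo et al.(2025)]{sahoo25} S.~S. Sahoo et al. The diffusion duality. \emph{ICML}, 2025.
\bibitem[Shazeer et al.(2017)]{shazeer} N.~Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[Yao(1981)]{yao} A.~C.-C. Yao. Should tables be sorted? \emph{Journal of the ACM}, 28(3):615--628, 1981.
\bibitem[Yoon and Chakraborty(2026)]{yoon} D.~Yoon and S.~Chakraborty. Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655, 2026.
\end{thebibliography}

\end{document}
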